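# Planning Without Context: The Price of Solving One Arm of a Bandit Superprocess

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov decision process (MDP) that is solved in practice is often one arm of a bandit superprocess whose other arms were never written down. We ask how it should be solved if they remain unknown. A *local rule* picks a policy for each arm by looking at that arm alone, and its *price* is the worst-case factor lost when these policies are interleaved optimally. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Solving each arm optimally has price $H$. We show that no expected-utility criterion does better, and neither does any rule that chooses actions from the current state's future alone. Nevertheless, the best deterministic rule has price exactly $\sqrt H$, and the best randomized rule has price $(1+o(1))\ln H/\ln\ln H$. We also show that, up to a tight factor of $e/(e-1)$, the worst case for any rule consists of copies of a single arm. This leads to one polynomial-time rule whose price, on every family of arms, is within a factor $(1+\epsilon)e/(e-1)$ of the best rule for that family.

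## 1 INTRODUCTION

A decision analyst is usually hired to solve one problem by a client who has many. The analyst delivers a policy, and the client attends to it when nothing else is more pressing.

The client's problem is a *bandit superprocess* (BSP) [Nash, 1973]: a collection of independent MDPs, or arms, of which one is advanced at each step. Hadfield-Menell and Russell [2015] observe that an optimal policy for one arm need not be optimal for the client, which calls much of applied decision analysis into question. They respond with an algorithm for the whole BSP. But the analyst does not know the whole BSP. *What should the analyst recommend when the other arms stay unstated, and how much must be lost?*

We make three contributions. The first is a local characterization of the loss. A known condition, local approximation, is sufficient for separately chosen policies to work well together. We prove that it is also necessary, up to a factor of $e/(e-1)$.

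The second is the optimal price for several classes of rules. Write $H_k=1+\gamma+\dots+\gamma^{k-1}$ and $m=\min(k,H)$.

| Class of rules | Any number of arms | At most $k$ arms |
|---|---|---|
| Expected-utility or memoryless | $H$ | $H_k$ |
| Deterministic | $\sqrt H$ | $\Theta(\sqrt m)$ |
| Randomized | $(1+o(1))\frac{\ln H}{\ln\ln H}$ | $(1+o(1))\frac{\ln m}{\ln\ln m}$ |

For $\gamma=0.9999$ the three prices are 10,000, 100, and at most 6. The first row covers every change of discount function, every utility-based attitude to risk, and every method that replans from scratch at each state.

The third contribution is a linear program that finds a nearly optimal local approximation for any given MDP. The corresponding problem for deterministic policies is NP-hard to approximate within any polynomial factor.

## 2 RELATED WORK

Whittle [1980] showed that context can be ignored when each arm has a policy that is optimal against every retirement reward. Glazebrook [1982] studied the necessity of this condition. Brown and Smith [2013] used the Whittle integral as an upper bound when the condition fails. Hadfield-Menell and Russell [2015] obtained that bound from a relaxation of the arms. They also showed that an action can be optimal in a BSP although it is suboptimal for every retirement reward.

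The closest work concerns undiscounted selection with costly inspection. Scully and Doval [2024] introduced local approximation and proved that it composes across arms. They obtained a factor of $4/3$ for Pandora's box with optional inspection, and suggested extending the method to BSPs. Chawla et al. [2024] extended the composition theorem to acyclic MDPs and bounded the factor for several specific families. They also showed that for optional inspection a partly non-local argument improves the constant. Their motivating questions include whether each arm's policy can be determined from that arm alone. Our Lemma 2 adapts the composition theorem of these papers. To our knowledge, its converse, the optimal factors for general MDPs, and an algorithm to optimize the factor for a general MDP are new.

When all arms are known, Bowers et al. [2025] give a constant-factor approximation for the maximization version of that model. Chawla et al. [2025] achieve $e/(e-1)$ while fixing each arm's policy in advance. Both solve a joint relaxation of the kind introduced by Whittle [1988]. Our lower bound carries over to their model, so some such joint step is unavoidable.

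Two further ideas are borrowed. The upper bound in Theorem 5 uses the classify-and-randomly-select technique of Awerbuch et al. [1994]. Our memoryless rules are a form of consequentialism, as discussed by Machina [1989].

## 3 TECHNICAL BACKGROUND

### ARMS AND LOCAL RULES

Fix $\gamma\in(0,1)$. An *arm* $M$ is a finite MDP with transition probabilities $P$, rewards $r(s,a)\ge0$, and initial state $s_0$. A *dead* state is absorbing and pays nothing.

A *policy* $\pi$ for $M$ chooses actions from the arm's own history and a random seed. It is *deterministic* if it ignores the seed. We write $M^\pi$ for the arm constrained to follow $\pi$. Seeds are drawn independently at the start and shown to the agent. Given its seed, $M^\pi$ is a Markov reward process whose states are histories.

A *process* is either an arm or a constrained arm. We write $X_1+\dots+X_k$ for the BSP built from processes $X_i$, and $kX$ for the sum of $k$ independent copies of $X$. The optimal expected discounted reward, averaged over seeds, is $V(\cdot)$. We read $0/0$ as $1$.

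**Definition 1.** *(Local Rule, Price) A local rule $\Phi$ assigns a policy to each arm. Write $M^\Phi$ for $M^{\Phi(M)}$, and let*

$$\operatorname{price}_k(\Phi)=\sup\frac{V(\sum_iM_i)}{V(\sum_iM_i^\Phi)},$$

*where the supremum is over sums of at most $k$ arms. Let $\operatorname{price}=\operatorname{price}_\infty=\sup_k\operatorname{price}_k$.*

A rule may depend on $\gamma$ and on the bound $k$. We set $H_\infty=H$. The denominator is the value of a multi-armed bandit, so the client can attain it with Gittins indices.

### RETIREMENT PROCESSES

A *plan* for a process $X$ operates $X$ alone and retires at a stopping time $\tau\in\{0,1,\dots,\infty\}$. It may randomize. Its *reward* and *duration* are

$$R=\mathbb E\sum_{t<\tau}\gamma^tr_t,\qquad D=\mathbb E\sum_{t<\tau}\gamma^t=H(1-\mathbb E\gamma^\tau).$$

**Definition 2.** *(Frontier) The frontier of $X$ is $F_X(d)=\sup\{R: D\le d\}$ for $d\ge0$. For $\lambda\ge 0$, let $f_X(\lambda)=\sup(R-\lambda D)$. Both suprema are over plans for $X$.*

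Plans can be mixed, so $F_X$ is concave. It is nondecreasing, vanishes at $0$, and equals $V(X)$ for $d\ge H$. For an arm, the attainable pairs $(R,D)$ form the convex hull of those of the stationary deterministic plans. Hence $F_M(d)$ is attained, and it can be computed by linear programming [Altman, 1999].

If retiring pays $\rho\ge0$, the value of $X$ becomes

$$V_X(\rho)=\rho+\sup_{d\ge0}\,\{F_X(d)-\rho d/H\}.\tag{1}$$

This function is convex and nondecreasing, and equals $\rho$ for large $\rho$. Its right derivative is therefore the distribution function of a bounded random variable $\xi_X\ge0$, and $V_X(\rho)=\mathbb E\max(\xi_X,\rho)$. In this notation the Whittle integral is an expected maximum.

**Theorem 1.** *(Whittle Integral [Whittle, 1980; Brown and Smith, 2013]) With the $\xi_{X_i}$ independent, $V(\sum_iX_i)\le\mathbb E\max_i\xi_{X_i}$. Equality holds if each $X_i$ is a Markov reward process with countably many states and bounded rewards.*

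Averaging over seeds shows that equality also holds for constrained arms. We need three more elementary facts.

**Lemma 1.** *Let $M$ be an arm and $X$ a process.*

1. *$F_M(d)=dF_M(1)$ for $0\le d\le1$.*
2. *$V(kX)\le kF_X(H/k)\le H\lambda+kf_X(\lambda)$ for all $\lambda\ge0$.*
3. *If $X$ has a plan with reward $R$ and duration $D$, then $V(kX)\ge R\sum_{j<k}(1-D/H)^j$.*

*Proof.* (1) Let $0<d\le1$. A plan with $D\le d$ takes its first step with probability at most $d$. Dividing that probability by $d$ divides both $R$ and $D$ by $d$. So $F_M(1)\ge F_M(d)/d$, and concavity gives the reverse inequality.

(2) Fix a strategy for $kX$. Let $R_i$ and $D_i$ be its expected discounted reward and number of steps in copy $i$, so that $\sum_iD_i=H$. Define a plan that treats $X$ as copy $i$, simulates the other copies, and retires with probability $1-\gamma$ after each simulated step. Consider a step that the strategy takes in copy $i$ at time $t$, after $n$ earlier steps in that copy. The plan survives to it with probability $\gamma^{t-n}$ and discounts it by $\gamma^n$. The plan thus has reward $R_i$ and duration $D_i$. By concavity, $\sum_iR_i\le\sum_iF_X(D_i)\le kF_X(H/k)$. The second inequality follows from the definition of $f_X$.

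(3) Run the plan on each copy in turn, and use $\mathbb E\gamma^\tau=1-D/H$. □

Most of our examples use one building block.

**Example 1.** For $1\le D\le H$, an *$(R,D)$-mode* is an initial action that pays $R/D$. With probability $(1-1/D)/\gamma$ it leads to a state whose only action behaves identically. Otherwise it leads to a dead state. Running it until death gives reward $R$ and duration $D$. If $\pi$ picks an $(R_i,D_i)$-mode with probability $p_i$, then

$$f_{M^\pi}(\lambda)=\sum_ip_i\max(R_i-\lambda D_i,0).\tag{2}$$

A client with no other work wants a large $R$. A client with many similar arms wants a large $R/D$.

## 4 A LOCAL CHARACTERIZATION OF THE PRICE

The analyst does not know how much time the client will spend on the arm. This suggests asking for a policy that is good for every duration.

**Definition 3.** *(Distortion) The distortion of $\pi$ on $M$ is*

$$\alpha(M,\pi)=\sup_{d>0}\frac{F_M(d)}{F_{M^\pi}(d)}.$$

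By Lemma 1(1) and the concavity of $F_{M^\pi}$, it suffices to consider $d\in[1,H]$. By (1) and concave duality, $\alpha(M,\pi)\le\alpha$ exactly when $V_M(\rho)\le\alpha V_{M^\pi}(\rho/\alpha)$ for all $\rho\ge0$. This is the discounted form of local $\alpha$-approximation. We first adapt the known composition argument so that short durations can be ignored.

**Lemma 2.** *Let $0\le\delta<1$. Suppose that $F_{M_i}(d)\le\alpha F_{M_i^{\pi_i}}(d)$ for all $d\ge\delta H$ and $i=1,\dots,k$. Then*

$$(1-\delta)^k\,V\Big(\sum_iM_i\Big)\le\alpha V\Big(\sum_iM_i^{\pi_i}\Big).$$

*Proof.* For all $d\ge0$ we have $F_{M_i}(d)\le\alpha F_{M_i^{\pi_i}}(d+\delta H)$. By (1), $V_{M_i}(\rho)\le\alpha V_{M_i^{\pi_i}}(\rho/\alpha)+\delta\rho$. Since $\rho\le V_{M_i}(\rho)$, it follows that

$$(1-\delta)\,\mathbb E\max(\xi_{M_i},\rho)\le\mathbb E\max(\alpha\xi_{M_i^{\pi_i}},\rho).$$

In $\mathbb E\max_i\xi_{M_i}$, replace $\xi_{M_i}$ by $\alpha\xi_{M_i^{\pi_i}}$ one index at a time. At each replacement, condition on the other variables and let $\rho$ be their maximum. Each replacement retains at least a fraction $1-\delta$ of the expectation. Apply Theorem 1 at both ends. □

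Our first main result is the converse.

**Theorem 2.** *For every arm $M$ and policy $\pi$,*

$$(1-1/e)\,\alpha(M,\pi)\le\sup_k\frac{V(kM)}{V(kM^\pi)}\le\alpha(M,\pi).$$

*The constant $1-1/e$ is the best that holds for all $\gamma$.*

*Proof.* The upper bound is Lemma 2 with $\delta=0$. For the lower bound, fix $d\in[1,H]$ and put $q=d/H$. Lemma 1, together with the monotonicity and concavity of $F_{M^\pi}$, gives

$$V(kM)\ge F_M(d)\frac{1-(1-q)^k}{q},\qquad V(kM^\pi)\le F_{M^\pi}(d)\max(k,1/q).$$

It suffices to find $k$ for which $g(k)=(1-(1-q)^k)/\max(1,kq)$ is at least $1-1/e$. Let $n=\lfloor1/q\rfloor$. If $(1-q)^n\le1/e$, take $k=n$. Otherwise $1-q>e^{-1/n}$, and

$$(n+1)\,g(n+1)=\sum_{j=0}^n(1-q)^j\ge\sum_{j=0}^ne^{-j/n}\ge n(1-1/e)+\frac{1+1/e}{2}.$$

The last step holds because the trapezoid rule overestimates $\int_0^1e^{-x}dx$. Since $(1+1/e)/2>1-1/e$, we can take $k=n+1$.

For tightness, let $M$ offer a $(q,qH)$-mode and a deterministic stream, and let $\pi$ choose the stream. The stream pays $\epsilon(1-2/e)/H$ at every step, plus $\epsilon q/e$ at the first. Then $F_{M^\pi}(qH)=\epsilon q(1-1/e)$, so $\epsilon\,\alpha(M,\pi)\ge e/(e-1)$. On the other hand,

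$$\epsilon\,\frac{V(kM)}{V(kM^\pi)}\le\frac{1-(1-q)^k+O(\epsilon H)}{1-2/e+qH_k/e}$$

uniformly in $k$. The numerator comes from deleting the stream's rewards and applying Theorem 1. Let $\epsilon\to0$, then $H\to\infty$, then $q\to0$. For $k\ge3/q$ the denominator eventually exceeds $1$. For smaller $k$, put $x=kq$ and use the tangent inequality $1-e^{-x}\le1-2/e+x/e$. The supremum of the right side over $k$ thus has limit superior at most $1$. □

## 5 THE PRICE OF LOCAL PLANNING

### EXPECTED-UTILITY AND MEMORYLESS RULES

Competition for attention rewards haste. One might therefore hope to allow for unknown arms by lowering the discount factor, or by changing the objective in some other way. The next definition covers such repairs. Let $M|s$ be the arm obtained by starting $M$ at $s$ and deleting unreachable states.

**Definition 4.** *(Expected-Utility Rule, Memoryless Rule) $\Phi$ is an expected-utility rule if there is a real function $U$ on reward sequences such that $\Phi(M)$ always maximizes $\mathbb E\,U(r_0,r_1,\dots)$ when $M$ is run alone. We require that $U(0,v,v,\dots)>U(0,0,0,\dots)$ for all $v>0$.*

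*$\Phi$ is memoryless if, on each visit to a state $s$, it draws a fresh action from a distribution that depends only on $M|s$.*

The rule that solves each arm optimally belongs to both classes.

**Theorem 3.** *For $1\le k\le\infty$, every expected-utility rule and every memoryless rule has $\operatorname{price}_k\ge H_k$. Solving each arm optimally attains $H_k$.*

*Proof.* It suffices to treat finite $k$.

*Upper bound.* Let $v^*=\max_iV(M_i)$. Under any strategy, the $j$th arm to be started is started at time $j-1$ or later. Rewards are nonnegative and interleaving only delays them, so this arm contributes at most $\gamma^{j-1}v^*$ in expectation. Hence $V(\sum_iM_i)\le H_kv^*$. The separately optimal policies earn at least $v^*$.

*Expected-utility rules.* Normalize $U(0,0,\dots)=0$ and put $w(v)=U(0,v,v,\dots)/v>0$. A *$(v,p)$-lottery* is an initial action that pays $0$. With probability $p$ it leads to an absorbing state that pays $v$, and otherwise to a dead state. Its value is $\gamma Hpv$ and its expected utility is $pv\,w(v)$.

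Suppose $w$ is unbounded. Given $c>1$, pick $v$ with $w(v)>c\,w(1)$, and pick $p,p'\in(0,1]$ with $p'=cpv$. Offered the lotteries $(v,p)$ and $(1,p')$, the rule takes the first and loses a factor $c$ on a single arm. Its price is then infinite.

Suppose instead that $w$ is bounded. Pick $v$ with $w(v)>(1-\epsilon)\sup w$, and let $M$ offer the lotteries $(v,1)$ and $((1-\epsilon)v/\epsilon,\ \epsilon)$. The rule strictly prefers the first, so $V(kM^\Phi)\le\gamma Hv$. Taking the second and retiring on failure gives $R=(1-\epsilon)\gamma Hv$ and $D=1+\epsilon\gamma H$. Apply Lemma 1(3) and let $\epsilon\to0$ to get $\operatorname{price}_k(\Phi)\ge H_k$.

*Memoryless rules.* The idea is to pay the rule in an arm on which it already does nearly its worst. It then cannot afford to give up any further value for the sake of speed.

Let $\theta=\inf V(G^\Phi)/V(G)$ over arms with $V(G)>0$. If $\theta=0$ the price is infinite, so assume $\theta>0$. For $\epsilon\in(0,1)$, choose an arm $G$ whose ratio $\theta_G$ is at most $(1+\epsilon^2)\theta$. Put

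$$g=\gamma V(G),\qquad S=\frac{\epsilon g}{1-\gamma(1-\epsilon)},\qquad p=\frac{(1-\epsilon)S}{g}\le1 .$$

Form $M$ by adding to $G$ a new initial state with two actions. All new rewards are zero.

- *Slow* enters $G$ with probability $\epsilon$. Otherwise it moves to a waiting state whose only action behaves identically.
- *Fast* enters $G$ with probability $p$. Otherwise it moves to a dead state.

The optimal values of these actions are $S$ and $(1-\epsilon)S$. Let $x$ be the probability that $\Phi$ chooses Fast. Inside $G$, a memoryless rule acts as it does on $G$ alone, so

$$\theta\le\frac{V(M^\Phi)}{V(M)}=\theta_G(1-\epsilon x)\le\theta(1+\epsilon^2)(1-\epsilon x).$$

It follows that $x\le\epsilon$.

After Slow is chosen, a step outside $G$ at time $t$ enters $G$ with probability $\epsilon$, and entry is worth at most $\gamma^tg$. Every plan that begins with Slow therefore has $R\le\epsilon gD$. Hence $f_{M^\Phi}(\epsilon g)\le xS\le\epsilon S$, and Lemma 1(2) gives

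$$V(kM^\Phi)\le H\epsilon g+k\epsilon S.$$

The unconstrained arm has a plan that takes Fast, plays $G$ optimally on success, and retires on failure. It has $R=(1-\epsilon)S$ and $D=1+p\gamma H$. As $\epsilon\to0$ we have $S/(\epsilon g)\to H$ and $D\to1$. Lemma 1(3) then gives $\operatorname{price}_k(\Phi)\ge H_k$. □

### DETERMINISTIC RULES

Much better guarantees are available to a rule that makes one choice at the initial state and keeps to it.

**Theorem 4.** *For $1\le k\le\infty$, every deterministic rule has $\operatorname{price}_k\ge\sqrt{H_k}$, and some deterministic rule has $\operatorname{price}_k\le\min(\sqrt H,4\sqrt k)$. In particular, the optimal deterministic price is exactly $\sqrt H$.*

*Proof.* Let $M$ offer an $(H,H)$-mode and an $(H/\sqrt{H_k},1)$-mode. Choosing the second loses a factor $\sqrt{H_k}$ on one copy. Choosing the first gives $V(kM^\Phi)=H$, while $V(kM)\ge H\sqrt{H_k}$ by Lemma 1(3). For $k=\infty$, let the number of copies tend to infinity.

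For the upper bounds, write $V=V(M)$ and assume $V>0$. Let $\pi_0$ be a deterministic optimal policy for $M$ alone. Then $F_{M^{\pi_0}}(d)\ge Vd/H$ for $d\le H$. Given $c\ge0$, let $\nu$ be the maximum of $R/(D+c)$ over plans with $D>0$. By the convex hull property, it is attained by a stationary deterministic plan, which must have $D\ge1$. Let $\pi_1$ follow that plan, with fixed arbitrary actions where the plan retires.

First take $c=0$. Then $F_M(d)\le\min(\nu d,V)$. Starting the plan with probability $1/D$ shows that $F_{M^{\pi_1}}(1)\ge\nu$. Thus

$$\alpha(M,\pi_0)\le\nu H/V,\qquad\alpha(M,\pi_1)\le V/\nu .$$

These bounds have product $H$. Choosing the policy with the smaller bound gives price at most $\sqrt H$, by Lemma 2.

Next take $c=H/(2k)$. For $d\ge c$ we have $F_M(d)\le\min(2\nu d,V)$. Also $F_{M^{\pi_1}}(c)\ge R\min(1,c/D)\ge\nu c$. On $[c,H]$, the frontier ratios of $\pi_0$ and $\pi_1$ are thus at most $2\nu H/V$ and $V/(\nu c)$. These have product $4k$, so one is at most $2\sqrt k$. Apply Lemma 2 with $\delta=1/(2k)$, for which $(1-\delta)^k\ge1/2$. □

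The optimal deterministic rule is easy to state. If the arm's value is at least its Gittins index $\nu H$ divided by $\sqrt H$, maximize value. Otherwise maximize the index. Repeating this test at every state would make the rule memoryless, and so would raise its price to at least $H$.

### RANDOMIZED RULES

**Theorem 5.** *Let $1\le k\le\infty$ and $m=\min(k,H)$. As $m\to\infty$,*

$$\inf_\Phi\operatorname{price}_k(\Phi)=(1+o(1))\frac{\ln m}{\ln\ln m}.$$

*Moreover, if $n$ is a positive integer with $n^n\ge H$, every arm has a policy of distortion at most $n$.*

*Proof. Upper bound.* Fix $n\ge2$ and put $d_j=Hn^{-j}$. Let $\pi$ draw $J$ uniformly from $\{0,\dots,n-1\}$. It follows a plan that attains $F_M(d_J)$, and acts arbitrarily after that plan retires.

Let $d\in[d_{j+1},d_j]$ with $j<n$. One plan for $M^\pi$ retires immediately unless $J=j$, and otherwise follows plan $j$. Its duration is at most $d_j/n\le d$, and its reward is $F_M(d_j)/n\ge F_M(d)/n$. So $F_M(d)\le nF_{M^\pi}(d)$ for all $d\ge Hn^{-n}$. If $n^n\ge H$, this range includes $[1,H]$, which proves the last claim.

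Now let $n\ge2$ be the least integer with $n^{n-1}\ge m$. Then $n=(1+o(1))\ln m/\ln\ln m$. If $m=H$, the price is at most $n$. If $m=k$, Lemma 2 with $\delta=n^{-n}\le1/(kn)$ bounds it by $n/(1-1/n)\le n+2$.

*Lower bound.* Let $B=\lceil\ln\ln m\rceil$. Let $n$ be the largest integer with $(nB^3)^n\le m$, and put $K=nB^3$. Again $n=(1+o(1))\ln m/\ln\ln m$. Let $M$ offer the modes

$$(R_j,D_j)=(B^{-j},\,HK^{-j}),\qquad j=1,\dots,n.$$

These exist because $K^n\le H$. Suppose the rule picks mode $j$ with probability $p_j$. We test it on $k_j=K^j/B\le k$ copies. By Lemma 1(3),

$$V(k_jM)\ge k_jR_j(1-K^{-j})^{k_j}\ge k_jR_j(1-1/B).$$

Put $\lambda=(K/B)^{j-1}/H$. Each mode $i<j$ has $R_i\le\lambda D_i$. Lemma 1(2) and (2) give

$$V(k_jM^\Phi)\le H\lambda+k_j\sum_{i\ge j}p_iR_i=k_jR_j\Big(\frac1{nB}+\sum_{i\ge j}p_iB^{j-i}\Big).$$

Since $\sum_j\sum_{i\ge j}p_iB^{j-i}\le B/(B-1)$, some $j$ satisfies

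$$\frac{V(k_jM)}{V(k_jM^\Phi)}\ge n\,\frac{1-1/B}{1/B+B/(B-1)}=(1-o(1))\,n.\qquad\square$$

The lower bound transfers to undiscounted selection of a single prize. Take $H=k$. Replace each $(R,D)$-mode by a free test that reveals a prize of $HR/D$ with probability $D/H$, and nothing otherwise. Each arm permits one test. The lower estimate on $V(k_jM)$ is unchanged. So is the upper estimate on $V(k_jM^\Phi)$, because the best prize is at most $H\lambda$ plus the sum of the prizes' excesses over $H\lambda$. Thus no local rule achieves a constant factor for general MDPs in the maximization model of Chawla et al. [2024].

## 6 A NEAR-OPTIMAL RULE FOR EVERY FAMILY OF ARMS

The rules above are designed for the worst arm, and a particular arm may allow much less distortion. To find its best policy, it is not enough to examine policies that are optimal for some retirement reward. The next example builds on Example 1 of Hadfield-Menell and Russell [2015].

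**Example 2.** Let $M$ offer an $(H,H)$-mode, a $(\sqrt H,1)$-mode, and the deterministic stream

$$(1-\epsilon)\cdot(\sqrt H,c,c,\dots),\qquad c=\frac{H-\sqrt H}{H-1}.$$

Having started the stream, it is best either to stop after one step or to continue forever. Each choice is strictly worse than the mode of the same duration, so the stream is suboptimal for every retirement reward. Yet its frontier is $(1-\epsilon)F_M$. Its distortion is $1/(1-\epsilon)$, whereas each mode has distortion $\sqrt H$.

### A LAYERED LINEAR PROGRAM

We must optimize a policy together with one retirement time for each duration. This is tractable because the times can be taken to be nested.

**Lemma 3.** *For every policy $\pi$ there are randomized retirement times $\tau_d$, for $0<d\le H$, that are nondecreasing in $d$. The time $\tau_d$ gives duration $d$ and reward $F_{M^\pi}(d)$.*

*Proof.* Let $\nu_t$ be the smallest Gittins index, measured in reward per step, of the states of $M^\pi$ visited up to time $t$. This is the prevailing charge of Weber [1992]. It is standard that both

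$$\tau^-(\lambda)=\min\{t:\nu_t\le\lambda\}\quad\text{and}\quad\tau^+(\lambda)=\min\{t:\nu_t<\lambda\}$$

maximize $R-\lambda D$ [Gittins et al., 2011]. Their durations are $\mu((\lambda,\infty))$ and $\mu([\lambda,\infty))$, where $\mu(A)=\mathbb E\sum_t\gamma^t\mathbf 1\{\nu_t\in A\}$. The measure $\mu$ has mass $H$ and bounded support in $[0,\infty)$.

Given $d$, let $\lambda\ge0$ be the largest number with $\mu([\lambda,\infty))\ge d$. Then $\mu((\lambda,\infty))\le d$. Use $\tau^+(\lambda)$ if a uniform variable falls below a threshold, and $\tau^-(\lambda)$ otherwise. Choose the threshold to give duration $d$. The reward is $f_{M^\pi}(\lambda)+\lambda d$, which no plan of duration at most $d$ exceeds.

Use the same uniform variable for all $d$. As $d$ grows, either $\lambda$ stays fixed and the threshold rises, or $\lambda$ falls. Since $\tau^+(\lambda)\le\tau^-(\lambda')$ for $\lambda'<\lambda$, the times are nested. □

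Like the dominated relaxation of Hadfield-Menell and Russell [2015], our program uses a chain of copies of the state space. Here, however, passing to the next copy preserves the state, so every solution is a feasible policy. We assume $V(M)>0$, since otherwise any policy will do.

**Algorithm 1** The rule $\Phi_\epsilon$, for $0<\epsilon\le1$

1. Choose $1=d_1<\dots<d_n=H$ with $d_{j+1}\le(1+\epsilon)d_j$ and $n=O(1+\epsilon^{-1}\ln H)$. Compute each $F_M(d_j)$.
2. Let $y_0$ be the indicator of $s_0$. Maximize $z$ over $x_j(s,a)\ge0$ and $y_j(s)\ge0$, subject to the following for all $s$ and $1\le j\le n$:

$$\sum_ax_j(s,a)+y_j(s)=y_{j-1}(s)+\gamma\sum_{s',a}P(s\mid s',a)\,x_j(s',a),\tag{3}$$

$$\sum_{i\le j}\sum_{s,a}x_i(s,a)\le d_j,\qquad\sum_{i\le j}\sum_{s,a}r(s,a)\,x_i(s,a)\ge zF_M(d_j).\tag{4}$$

3. Let $u_j(s)$ be the left side of (3). Return the policy that keeps a counter $j$, initially $1$. In state $s$ it plays $a$ with probability $x_j(s,a)/u_j(s)$. With the remaining probability, or if $u_j(s)=0$, it increments $j$ and tries again without using a step. Once $j>n$ it acts arbitrarily.

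For a family $\mathcal C$ of arms, let $\operatorname{price}^{\mathcal C}$ be the price over sums of any number of arms from $\mathcal C$, with repetition allowed.

**Theorem 6.** *On rational inputs, Algorithm 1 runs in time polynomial in the input length and $1/\epsilon$. It satisfies*

$$\alpha(M,\Phi_\epsilon(M))\le(1+\epsilon)\inf_\pi\alpha(M,\pi).$$

*Consequently, for every family $\mathcal C$ and every local rule $\Psi$,*

$$\operatorname{price}^{\mathcal C}(\Phi_\epsilon)\le(1+\epsilon)\frac{e}{e-1}\operatorname{price}^{\mathcal C}(\Psi).$$

*Proof.* The linear programs have polynomial size, because $\ln H$ is polynomial in the input length. Let $z^*$ be the optimum in step 2.

Given any $\pi$, let $\sigma_j=\tau_{d_j}$ be the times from Lemma 3, and put $\sigma_0=0$. Define

$$x_j(s,a)=\mathbb E\sum_{\sigma_{j-1}\le t<\sigma_j}\gamma^t\mathbf 1\{s_t=s,\,a_t=a\},\qquad y_j(s)=\mathbb E\big[\gamma^{\sigma_j}\mathbf 1\{s_{\sigma_j}=s\}\big],$$

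with $\gamma^\infty=0$. Both sides of (3) count the discounted visits to $s$ at times $\sigma_{j-1}\le t\le\sigma_j$. Lemma 3 gives (4) with $z=1/\alpha(M,\pi)$. Hence $1/z^*\le\inf_\pi\alpha(M,\pi)$.

Conversely, consider the returned policy, and suppose that the discounted mass entering layer $j$ is $y_{j-1}$. Its discounted visit counts in that layer solve $u=y_{j-1}+\gamma Q_j^{\top}u$, where $Q_j$ is the substochastic matrix of its moves within the layer. This equation has a unique solution, which is $u_j$ by (3). The policy's action counts and exit mass are therefore $x_j$ and $y_j$. By induction this holds in every layer.

Retiring when the counter passes $j$ now shows, by (4), that $F_{M^{\Phi_\epsilon}}(d_j)\ge z^*F_M(d_j)$. For $d\in[d_j,d_{j+1}]$, concavity gives

$$F_M(d)\le(1+\epsilon)F_M(d_j)\le\frac{1+\epsilon}{z^*}F_{M^{\Phi_\epsilon}}(d).$$

This proves the bound on distortion. Finally, Lemma 2 and Theorem 2 give

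$$\operatorname{price}^{\mathcal C}(\Phi_\epsilon)\le(1+\epsilon)\sup_{M\in\mathcal C}\alpha(M,\Psi(M))\le(1+\epsilon)\frac e{e-1}\operatorname{price}^{\mathcal C}(\Psi).\qquad\square$$

The rule $\Phi_\epsilon$ is not told $\mathcal C$, whereas $\Psi$ may be designed for it and may use unlimited computation.

### HARDNESS WITHOUT RANDOMIZATION

**Theorem 7.** *Given $M$ and $\gamma$, it is NP-hard to approximate the least distortion of a deterministic policy within any factor polynomial in the input length.*

*Proof.* Take a CNF formula with $n$ variables and $\ell$ nonempty clauses. Let $K=2^{n\ell}$, and choose $\gamma$ so that $H=K^{2\ell}$. Note that $\gamma^2>1/2$.

The arm's first step moves to a uniformly random variable. There the policy chooses a truth value, and a uniformly random clause $j$ is drawn. If the chosen literal belongs to clause $j$, then with probability $K^{-2j}$ the arm enters an absorbing state that pays $K^j$. In all other cases it dies. The first two steps pay nothing. Deterministic policies correspond to truth assignments.

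Put $d_j=HK^{-2j}\ge1$ and $g_j(d)=K^j\min(d,d_j)$. A plan of duration at most $d$ collects at most $g_j(d)$ from absorbing state $j$. So $F_M\le\sum_jg_j$.

Suppose $\pi$ satisfies clause $j$. Taking two steps and continuing only in absorbing state $j$ gives $R\ge K^jd_j/(2n\ell)$ and $D\le2+d_j\le3d_j$. By concavity, $F_{M^\pi}\ge g_j/(6n\ell)$. A satisfying assignment therefore has distortion at most $6n\ell^2$.

Each clause is satisfied by some assignment, so $F_M\ge g_j/(6n\ell)$ for all $j$. If $\pi$ fails clause $j$, then

$$F_{M^\pi}(d_j)\le\sum_{i\ne j}g_i(d_j)=\sum_{i\neq j}K^{-|i-j|}g_j(d_j)\le\ell g_j(d_j)/K.$$

Its distortion is then at least $K/(6n\ell^2)$. The gap between the two cases is exponential in $n\ell$, while the input length is polynomial in $n\ell$. □

## 7 CONCLUSION AND FUTURE WORK

We asked how to solve an MDP that competes with unknown others for an agent's time. Ignoring them can cost a factor of $H$, and no change of utility function improves that guarantee. Keeping to a choice made at the initial state reduces the cost to $\sqrt H$. Randomizing that choice reduces it to about $\ln H/\ln\ln H$. Both bounds are optimal, and one linear program gives a rule that is within a constant factor of the best on every family of arms.

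Three questions remain. First, Theorem 3 concerns rules with no memory, and it would be useful to know how the price falls as a rule is given a clock or a few bits. Second, the factor $e/(e-1)$ is tight for distortion, but an algorithm that optimizes some other quantity might avoid it. Third, we assumed that the client sees each policy's random seed. The lower bounds of Section 5 hold without that assumption, but Algorithm 1 relies on it.

## References

Eitan Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

Baruch Awerbuch, Yair Bartal, Amos Fiat, and Adi Rosén. Competitive non-preemptive call control. In *ACM-SIAM Symposium on Discrete Algorithms*, 1994.

Robin Bowers, Elias Lindgren, and Bo Waggoner. Combinatorial Markov search. arXiv:2502.08976, 2025.

David B. Brown and James E. Smith. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Operations Research*, 61(3):644–665, 2013.

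Shuchi Chawla, Dimitris Christou, Amit Harlev, and Ziv Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

Shuchi Chawla, Dimitris Christou, and Trung Dang. Commitment gap via correlation gap. arXiv:2508.20246, 2025.

John Gittins, Kevin Glazebrook, and Richard Weber. *Multi-armed Bandit Allocation Indices*. Wiley, 2nd edition, 2011.

Kevin D. Glazebrook. On a sufficient condition for superprocesses due to Whittle. *Journal of Applied Probability*, 19(1):99–110, 1982.

Dylan Hadfield-Menell and Stuart Russell. Multitasking: Efficient optimal planning for bandit superprocesses. In *Conference on Uncertainty in Artificial Intelligence*, 2015.

Mark J. Machina. Dynamic consistency and non-expected utility models of choice under uncertainty. *Journal of Economic Literature*, 27(4):1622–1668, 1989.

Peter Nash. *Optimal Allocation of Resources Between Research Projects*. PhD thesis, University of Cambridge, 1973.

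Ziv Scully and Laura Doval. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011, 2024.

Richard Weber. On the Gittins index for multiarmed bandits. *The Annals of Applied Probability*, 2(4):1024–1033, 1992.

Peter Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, 42(2):143–149, 1980.

Peter Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.
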